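# Macro-AUC with a Few Positives per Label: Overcoming Label-wise Imbalance in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Known generalization bounds for Macro-AUC make each label pay for the whole hypothesis class out of its own positive examples, so they say nothing about the long tail of a multi-label dataset. We show that labels can share this cost efficiently. Suppose that every label probability is an unknown monotone function of a linear score, and that all the scores lie in an unknown $r$-dimensional subspace of $\mathbb R^d$. Given a moment condition on the labels and enough labels that rarely co-occur, a polynomial-time algorithm has Macro-AUC regret $O(\frac1K\sum_k\sqrt{r/(n\tau_k)})+\varepsilon$, where $n\tau_k$ is the expected number of positives of label $k$. The first term is minimax optimal even when the subspace is known. Every learner that treats the labels separately must replace $r$ by $d$. We need no margin, norm bound, smoothness of the links or regularity of the input distribution. For fixed rank and accuracy, the required number of labels is polynomial in $d$. The main tool is a boosting procedure that learns a shared representation from two positives per label.

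## 1 Introduction

In multi-label learning an instance may carry any subset of $K$ labels. Macro-AUC averages the AUCs of the labels with equal weights. When most labels are rare, it therefore measures how well one ranks for labels with very few positives.

Wu, Li and Yin (2023) analyzed three surrogate-loss algorithms for this measure. Their best bounds exceed the empirical surrogate risk by a capacity factor times $\frac1K\sum_k(n\tau_k)^{-1/2}$, where $\tau_k$ is the frequency of the minority class of label $k$. They identified this label-wise imbalance as the critical property of a dataset. For linear scorers the capacity factor can be $\sqrt d$, and then every label needs about $d$ positives. This leads to the following question:

> *Can an efficient algorithm reach the optimal Macro-AUC when no label has enough positives to be learned on its own?*

The usual remedy is a low-dimensional representation shared by the labels. The efficient methods that we know for finding one assume a margin, a norm bound, or Gaussian-like inputs (Section 5). We give a positive answer without these assumptions. Table 1 summarizes the results.

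**Table 1.** Main results. The upper bounds require $n\ge N$ and label overlap $\chi\le1/N$, where $N$ is polynomial in $d$ when the other parameters are fixed. $G$ is the moment bound of Assumption 1.

| Learner | Macro-AUC regret | Computation |
|---|---|---|
| Any label-wise learner, even for $r=1$ | $\Omega\big(\frac1K\sum_k\min\{1,\sqrt{d/(n\tau_k)}\}\big)$ | unrestricted |
| Any learner, even given the subspace | $\Omega\big(\frac1K\sum_k\min\{1,\sqrt{r/(n\tau_k)}\}\big)$ | unrestricted |
| $\mathcal A^{\rm cell}$, arbitrary monotone links | $O\big(\frac1K\sum_k\min\{1,\sqrt{r/(n\tau_k)}\}\big)+\varepsilon$ | polynomial |
| $\mathcal A^{\rm group}$, links with few values | $\varepsilon$, once $n\tau_k\ge(2rG/\varepsilon)^{O(r)}$ | polynomial |

Specifically, $\mathcal A^{\rm cell}$ needs $O(r/\varepsilon^2)$ positives per label, whatever the dimension. With as few as two positives per label, it competes with an oracle that knows the population of labels. Its threshold $N$ grows very quickly in $r$ and $1/\varepsilon$. For halfspace labels, with or without random classification noise, $\mathcal A^{\rm group}$ has a threshold polynomial in both $d$ and $1/\varepsilon$ for each fixed $r$.

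Technically, the difficulty is that without a margin a label may correlate with linear functions only through a $1/\mathrm{poly}(d)$ fraction of the inputs. Amplifying such a signal takes $\mathrm{poly}(d)$ rounds of boosting, which a handful of positives cannot support. We prove that the informative inputs of all labels lie under one common envelope of mass $r+1$. This lets us boost all labels at once, on common regions, without ever estimating an individual label during the process.

## 2 Preliminaries

**Notations.** $C$ and $c$ are positive universal constants that may change between occurrences. For $a\in\mathbb R^K$ and weights $\pi\in[0,1]^K$, let $\|a\|_\pi^2=\frac1K\sum_k\pi_ka_k^2$ and $|\pi|=\frac1K\sum_k\pi_k$. We write $\|a\|_K$ when all weights equal $1$. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_1,\|\cdot\|_2$ are the norms of $L^1(\mu),L^2(\mu)$.

### 2.1 Problem Setting

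Inputs are integer vectors $x\in\mathbb Z^d$ with entries at most $2^b$ in absolute value, where $b\ge1$. The learner receives $n$ i.i.d. examples $(x,y)$ from a distribution $P$, with $y\in\{0,1\}^K$. The input marginal $\mu$ is arbitrary, and all regions below are subsets of its support.

Let $\tau_k=P(y_k=1)\in(0,1)$. The *lift* of label $k$ is
$$g_k(x)=P(y_k=1\mid x)/\tau_k .$$
The positives of label $k$ have law $g_k\mu$.

### 2.2 Evaluation Measure

Let $\psi(t)$ be $1$, $\frac12$ or $0$ according as $t>0$, $t=0$ or $t<0$. For a scorer $F$, let $\mathrm{AUC}_k(F)=\mathbb E\,\psi(F(x^+)-F(x^-))$, where $x^+$ and $x^-$ are an independent positive and negative of label $k$. The Macro-AUC of $(F_1,\dots,F_K)$ is $\frac1K\sum_k\mathrm{AUC}_k(F_k)$.

### 2.3 Risk

The *regret* $\mathrm{Reg}$ is the largest Macro-AUC of any scorers minus that of the learned scorers.

It is convenient to replace $x^-$ by a draw from $\mu$. This defines $A_k(F)=\tau_k/2+(1-\tau_k)\mathrm{AUC}_k(F)$. For independent $x,x'\sim\mu$, symmetrization gives $A_k(F)=\frac12+\frac12\mathbb E[(g_k(x)-g_k(x'))\,\psi(F(x)-F(x'))]$. Writing $A_k^*=\max_FA_k(F)$, we obtain
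$$A_k^*-A_k(F)=\mathbb E\big[(g_k(x)-g_k(x'))_+\,\big(1-\psi(F(x)-F(x'))\big)\big]\le\|F-g_k\|_1.\tag{1}$$
The inequality holds because, on a pair that contributes, $g_k(x)-g_k(x')\le|F-g_k|(x)+|F-g_k|(x')$.

## 3 Methods

### 3.1 Bags and Pair Moments

The first half of the sample supplies draws from $\mu$. Let $n'=\lceil n/2\rceil$ be the size of the second half, and fix a cap $m\ge2$. The *bag* of label $k$ lists its first $m$ positives in the second half, or all of them if there are fewer.

A *random bag* $(x_1,\dots,x_j)$ is the bag of a uniformly random label $k$. Its size is $j=\min\{m,\mathrm{Bin}(n',\tau_k)\}$. Given $k$ and $j$, its entries are i.i.d. from $g_k\mu$. We describe the algorithms as if every random bag they request were independent of the others. Lemma 10 justifies this.

For a feature map $\phi$, put $\Sigma=\mathbb E_\mu[\phi\phi^\top]$ and $W=(\Sigma+I)^{-1}$. The population ridge fit of label $k$ is
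$$f_k(x)=\phi(x)^\top W\,\mathbb E_\mu[\phi g_k]=(\mathcal Sg_k)(x).$$
The operator $\mathcal S$ is a self-adjoint contraction of $L^2(\mu)$ and does not depend on $k$. We call $f(x)=(f_k(x))_{k\le K}$ the *profile* of $x$, and define $g(x)$ in the same way.

Two positives do not suffice to estimate $f_k$, but they do suffice to estimate distances between profiles. Let $\mathcal E$ be an event that implies $j\ge2$ and depends only on $j$ and $x_3,\dots,x_j$. Put $\pi_k=\Pr(\mathcal E\mid k)$. Then
$$Q_\pi:=\mathbb E[1_{\mathcal E}\,\phi(x_1)\phi(x_2)^\top]=\frac1K\sum_k\pi_k\,\mathbb E_\mu[\phi g_k]\,\mathbb E_\mu[\phi g_k]^\top,$$
and so
$$\frac1K\sum_k\pi_kf_k(x)f_k(x')=\phi(x)^\top WQ_\pi W\phi(x').\tag{2}$$

### 3.2 Learning Algorithm

Both algorithms start with no features and repeat the following round $T$ times, with fresh data in each round.

1. Use (2) to choose at most $J$ regions of the input space.
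2. Remove outliers from each region by Lemma 6. This leaves a trimmed region $R$ and an affine map $h_R$ with $\|h_R\|\le1$ on $R$.
3. Append the coordinates of $1_Rh_R/\sqrt J$ to $\phi$, for every $R$.

The output is built from one round, selected uniformly at random. The algorithms differ in Step 1 and in the output.

- $\mathcal A^{\rm cell}$ clusters the *inputs* by profile. The trimmed clusters and the remainder form a partition. Each label then ranks the cells by a table. The table records where the last entry of a random bag tends to fall, given the cells of its other entries.
- $\mathcal A^{\rm group}$ clusters the *labels* by a denoised estimate of $f_k$. Its regions are level sets of the cluster prototypes, and each label is scored by its prototype.

Appendices B.1–B.3 give the exact rules and parameters.

## 4 Theoretical Results

We first quantify how much independent information the labels carry.

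**Definition 1 (Label overlap).** $\displaystyle\chi=\frac1{K^2}\sum_{k,l}\big(P(y_l=1\mid y_k=1)+\tau_l\big).$

If each instance has at most $s$ labels, then $\chi\le2s/K$. If the true labels are arbitrary and each positive is recorded independently with probability $p$, then the recorded labels have $\chi\le2p+1/K$ and unchanged lifts.

**Assumption 1.**

1. There are $U\in\mathbb R^{r\times d}$, vectors $v_k\in\mathbb R^r$ and nondecreasing links $u_k$ such that $P(y_k=1\mid x)=u_k(\langle v_k,Ux\rangle)$.
2. $\frac1K\sum_k\mathbb E_\mu[g_k^3]\le G^3$.

The learner knows only $r$, $G$ and $b$. By (1), the first condition says exactly that a linear model of rank at most $r$ attains the optimal Macro-AUC.

The second condition allows arbitrarily rare labels. It holds for logistic models whose scores have bounded exponential moments, whatever the intercepts. It also holds for halfspaces of mass at least $1/G$ whose positives are rarely recorded. It excludes noiseless concepts of vanishing mass.

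Our base theorem shows that two positives per label yield a representation whose size does not depend on $d$.

**Theorem 1 (The base theorem).** *Let Assumption 1 hold, let $\delta\in(0,\frac12]$, and let $\pi_k$ be the probability that the bag of $k$ has at least two entries. There is an algorithm whose number of draws from $\mu$, number of independent random bags and running time are at most $(db)^C\exp((2G/\delta)^{Cr})$, and which reads two entries of each bag. It outputs a partition $\mathcal P$ into at most $\exp((2G/\delta)^{Cr})$ cells such that*
$$\mathbb E\ \frac1K\sum_k\pi_k\big\|g_k-\mathbb E_\mu[g_k\mid\mathcal P]\big\|_1\le72\,rG\delta .$$
*The cell of an input can be computed within the same time bound.*

In Theorems 2–4, $\varepsilon\in(0,1)$. Training and prediction take time polynomial in $n,K,d,b$, with a universal exponent.

### 4.1 General Case

**Theorem 2 (Learning guarantee of $\mathcal A^{\rm cell}$).** *Let Assumption 1 hold and put $N=(db)^C\exp((2rG/\varepsilon)^{Cr})$. If $n\ge N$ and $\chi\le1/N$, then*
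$$\mathbb E\,\mathrm{Reg}(\mathcal A^{\rm cell})\le\frac CK\sum_{k=1}^K\min\Big\{1,\sqrt{\frac r{n\tau_k}}\Big\}+\varepsilon .$$

The dimension affects the required numbers of instances and labels, but not the number of positives per label.

### 4.2 Links with Few Values

**Theorem 3 (Learning guarantee of $\mathcal A^{\rm group}$).** *Let Assumption 1 hold with $g_k\le G$ everywhere, and let every link take at most $q$ values. Put $N=(db)^C(2qrG/\varepsilon)^{Cqr}$. If $n\ge N$, $\chi\le1/N$ and $n\tau_k\ge(2rG/\varepsilon)^{Cr}$ for all $k$, then $\mathbb E\,\mathrm{Reg}(\mathcal A^{\rm group})\le\varepsilon$.*

The case $q=2$ covers halfspaces with unknown label-specific noise rates.

### 4.3 Extremely Imbalanced Case

With fewer than $r$ positives per label, the optimal Macro-AUC is in general out of reach. We then compare with an oracle.

A *rule* $\Phi$ scores a label with bag $(x_1,\dots,x_j)$ by $x\mapsto\Phi(x_1,\dots,x_{j-1};x)$ when $j\ge2$, and by a constant otherwise. The same rule is used for all labels, but it may depend arbitrarily on $P$. Let $\mathcal O_m$ be the largest expected Macro-AUC of a rule with cap $m$.

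**Theorem 4 (Oracle inequality).** *Let Assumption 1 hold, let $m\ge2$, and put $N=(db)^C\exp((2mrG/\varepsilon)^{Cr})$. If $n\ge N$ and $\chi\le1/N$, then $\mathcal A^{\rm cell}$ with cap $m$ has expected Macro-AUC at least $\mathcal O_m-\varepsilon$.*

Thus not knowing the population of labels costs one positive per label and an additive $\varepsilon$.

### 4.4 Comparison and Discussion

Call a learner *label-wise* if $F_k$ depends only on the inputs and the $k$-th label column. For a fixed kernel and regularization parameter, the three algorithms of Wu et al. (2023) are label-wise, because their objectives separate over the labels.

**Proposition 5 (Lower bounds).** *Fix $n$, $r\le d$ and $\tau_1,\dots,\tau_K\le\frac14$. Consider distributions with these frequencies that satisfy Assumption 1, with two-valued links, $g_k\le2$ and $\chi\le\frac1K+\frac3K\sum_k\tau_k$.*

*(a) Every learner, even one given $U$, has expected regret at least $\frac cK\sum_k\min\{1,\sqrt{r/(n\tau_k)}\}$ on one of them.*

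*(b) Every label-wise learner has expected regret at least $\frac cK\sum_k\min\{1,\sqrt{d/(n\tau_k)}\}$ on one of them of rank $1$.*

We compare the results as follows.

- **Unknown versus known subspace.** By (a), Theorem 2 is optimal up to a constant factor and the additive $\varepsilon$, for every profile of frequencies to which it applies.
- **Joint versus label-wise learning.** By (b), no choice of surrogate loss or reweighting saves a label-wise learner from needing $\Omega(d)$ positives per label.
- **The role of overlap.** Some bound on $\chi$ is necessary. If all $K$ labels are copies of one variable, then (b) applies to every learner.

The bounds of Wu et al. (2023) hold without any model, whereas ours need Assumption 1. In return, ours compare with the optimal Macro-AUC rather than with a surrogate risk.

### 4.5 Proof Sketch

*Step 1 (Appendix A).* Suppose that a lift is far from constant on a region. By monotonicity it correlates there with an affine function $\zeta_k$ of $Ux$. This function may be concentrated on a very small set. Hence it is not enough for the current fit to be nearly constant *on average* over the region.

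However, all the $\zeta_k$ lie in one space of dimension $r+1$, so they have a common envelope. It is then enough for the profile of *each input* to be close to a common center, and (2) lets us enforce this. Under that condition, either the lifts are nearly constant on the regions or the new features reduce the ridge objective. A low-rank approximation of $g$ keeps the number of regions independent of $d$ and of the round.

*Step 2 (Appendix B).* Once the partition is known, the problem is finite, and counting across labels finds a nearly optimal rule. One competing rule knows $U$ and maximizes the empirical AUC in dimension $r$. Comparing with it gives Theorem 2.

## 5 Related Work

**Macro-AUC.** Our starting point is Wu et al. (2023). Shao and Wu (2025) sharpen the underlying risk bounds for graph-dependent tasks. Identity (1) is a standard form of the ranking regret (Clémençon et al., 2008). Without a model, exact AUC maximization over linear scorers is NP-hard (Zhou and Skiena, 2023).

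**Shared representations.** Baxter (2000) and Maurer et al. (2016) established the statistical benefit of sharing. Trace-norm methods are efficient, but their guarantees depend on norm bounds (Pontil and Maurer, 2013; Yu et al., 2014). Moment methods recover the subspace in linear regression with regular covariates (Kong et al., 2020; Tripuraneni et al., 2021). The use of cross moments within a task, as in (2), appears in Kong et al.

The closest works are Aliakbarpour et al. (2024) and Bairaktari et al. (2023). The former show that $r+2$ examples per task suffice information-theoretically for halfspaces with a shared projection. They allow task-specific marginals, while we use the common marginal of multi-label data. The latter give an efficient distribution-free multitask learner whose sample size depends on the margin. We know of no earlier polynomial-time result in which the sample size per task is independent of both dimension and margin for arbitrary inputs.

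**Monotone links and boosting.** Kalai (2004), Kalai and Sastry (2009), Kakade et al. (2011) and Hu et al. (2024) treat one label with an unknown Lipschitz link and bounded norm. Lemma 6 is a version of the outlier removal of Blum et al. (1998) and Dunagan and Vempala (2004). Fitting residuals on the level sets of the current predictor follows Kalai (2004) and work on multicalibration (Hébert-Johnson et al., 2018). The final table is an empirical Bayes rule in the sense of Robbins (1956). Our addition is to combine these tools for a predictor whose coordinates cannot be estimated, which Lemmas 7 and 8 make possible.

## 6 Conclusion

When the optimal rankers share an $r$-dimensional subspace, label-wise imbalance costs an efficient learner only what it would cost in dimension $r$, up to an additive error that vanishes as the labels become numerous. The thresholds are large: the one in Theorem 2 is doubly exponential in $r$, so we make no claim of practicality. It remains open whether they can be made polynomial in $r$, and whether the moment condition can be removed.

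## Appendix A. General Techniques

We use three classical facts.

- **Covering** (Haussler, 1995). Under any probability measure, a class of sets of VC dimension at most $v\ge1$ has an $\eta$-net in symmetric difference of size at most $(2/\eta)^{Cv}$, for $0<\eta\le1$.
- **Uniform convergence.** For a $[0,1]$-valued class of pseudo-dimension at most $v\ge1$, the expected largest deviation of the empirical means of $L$ samples is at most $C\sqrt{v/L}$.
- **Auerbach's lemma.** A finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm $1$.

### A.1 Trimming a region

**Lemma 6.** *For $\eta\in(0,1)$ there is $\Gamma=\mathrm{poly}(d,b,1/\eta)$ with the following property. Given a membership test for a region $R_0$, in time $\mathrm{poly}(d,b,1/\eta)$ and with that many draws from $\mu$, one can find $R\subseteq R_0$ and a rational affine map $h$ into $\mathbb R^{d+1}$ with $\|h\|\le1$ on $R$. With probability at least $1-\eta$, we have $\mu(R_0\setminus R)\le\eta$, and every affine function $\zeta$ agrees on $R$ with some $\langle a,h\rangle$ such that*
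$$\|a\|\le\Gamma\,\mathbb E_\mu[1_R|\zeta|].$$

*Proof.* Append a coordinate $1$ to each input, and put $D=d+1$. Draw $L\ge4D/\eta$ points and keep those in $R_0$. Put $\kappa=4D^2\ln(LD4^b)/\eta$ and $\alpha=\kappa/L$. Let $M=\sum xx^\top$ over the kept points. While some kept point has leverage $x^\top M^+x>\alpha$, delete it and update $M$.

The product of the nonzero eigenvalues of $M$ is a positive integer, being a sum of principal minors. It is at most $(LD4^b)^D$. Deleting a point of leverage $1$ lowers the rank. Deleting a point of leverage $\ell<1$ multiplies the product by $1-\ell\le e^{-\alpha}$. So there are at most $D+D^2\ln(LD4^b)/\alpha\le\eta L/2$ deletions.

For the final $M$, let
$$R=\{x\in R_0\cap\operatorname{range}M:\ x^\top M^+x\le\alpha\}.$$
This set contains all surviving points. A rational $LDL^\top$ factorization, with approximate square roots of the diagonal entries, gives a rational linear map $h$ with
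$$\tfrac12x^\top M^+x/\alpha\le\|h(x)\|^2\le x^\top M^+x/\alpha .$$

Let $\zeta(x)=\langle w,x\rangle$ and $\sigma^2=\alpha w^\top Mw$. By Cauchy–Schwarz, $|\zeta|\le\sigma$ on $R$, and $|\zeta|\le\sqrt2\sigma\|h\|$ on the range of $M$. Hence $\zeta=\langle a,h\rangle$ on that range, with $\|a\|\le\sqrt2\sigma$. If $\sigma>0$, then the sum of $|\zeta|/\sigma$ over the survivors is at least the sum of $\zeta^2/\sigma^2$, which is $1/\alpha$. So the empirical mean of $1_R|\zeta|/\sigma$ is at least $1/\kappa$.

The set $R$ is the fixed set $R_0$ intersected with a subspace and the solution set of one quadratic inequality. Therefore $1_{R_0\setminus R}$ and $1_R|\zeta|/\sigma$ belong to fixed $[0,1]$-valued classes of pseudo-dimension $\mathrm{poly}(d)$. Since $\kappa$ is only logarithmic in $L$, a polynomial $L$ makes all their empirical means accurate to $1/(2\kappa)\le\eta/2$, with probability at least $1-\eta$. The claim follows with $\Gamma=3\kappa$. ∎

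### A.2 Two consequences of a shared subspace

**Lemma 7 (Low rank).** *For $\gamma\in(0,1)$ there is a subspace $H\subseteq\mathbb R^K$ of dimension at most $B=(2G/\gamma)^{Cr}$ such that, for every feature map,*
$$\mathbb E_\mu\operatorname{dist}(f(x),H)^2\le\gamma^2,\qquad\mathbb E_\mu\|f(x)\|_K^2\le G^2 .$$
*Distances are measured in $\|\cdot\|_K$.*

*Proof.* Put $L=4G^3/\gamma^2$ and $g^L=\min\{g,L\}$, coordinatewise. Since $(t-L)_+^2\le t^3/L$ for $t\ge0$, we have $\mathbb E\|g-g^L\|_K^2\le\gamma^2/4$.

Consider the sets $S_x=\{(k,t)\in[K]\times[0,L]:t<g_k(x)\}$. For fixed $(k,t)$, membership in $S_x$ says that $Ux$ lies in an open, closed or trivial halfspace of $\mathbb R^r$. No $r+1$ such halfspaces realize all membership patterns, because a linear dependence among their normals excludes one of two opposite patterns. So $\{S_x\}$ has VC dimension at most $r$.

Under the uniform measure on $[K]\times[0,L]$, the quantity $\|g^L(x)-g^L(x')\|_K^2$ is at most $L^2$ times the measure of $S_x\triangle S_{x'}$. The covering bound therefore gives a $\gamma/2$-net of the vectors $g^L(x)$ with at most $B$ elements. Let $H$ be its span. Both claims now hold for $g$.

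The contraction $\mathcal S$ acts on the variable $x$, so it commutes with every linear map of the label coordinates, including the projection onto $H^\perp$. Both claims therefore pass to $f=\mathcal Sg$. ∎

For a trimmed region $R$ with map $h$, put
$$\beta_{R,k}=\mathbb E_\mu[1_Rh\,(g_k-f_k)],\qquad\beta_R^2=\frac1K\sum_k\|\beta_{R,k}\|^2 .$$

**Lemma 8 (Common envelope).** *Let $R$ satisfy the conclusion of Lemma 6. Let $\pi\in[0,1]^K$ and $z\in\mathbb R^K$, and suppose that $\|f(x)-z\|_\pi\le\rho$ for every $x\in R$. Then*
$$\frac1K\sum_k\pi_k\,\mathbb E_\mu\big[1_R|g_k-z_k|\big]\le3(r+1)\sqrt{|\pi|}\,\rho\,\mu(R)+3\Gamma\beta_R .$$

*Proof.* Assume $\mu(R)>0$ and let $\nu=\mu(\cdot\mid R)$. Let $Z\subseteq L^1(\nu)$ be the space of affine functions of $Ux$. Its dimension is at most $r+1$.

We first find $\zeta_k\in Z$ such that
$$\mathbb E_\nu|\zeta_k|=1,\qquad\mathbb E_\nu[(g_k-z_k)\zeta_k]\ge\tfrac13\,\mathbb E_\nu|g_k-z_k| .\tag{3}$$
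Put $e=g_k-z_k$ and $a_\pm=\mathbb E_\nu e_\pm$. One of the constant functions $\pm1$ has inner product $|a_+-a_-|$ with $e$. If both $a_\pm$ are positive, choose $t$ so that $s=\langle v_k,Ux\rangle-t$ is positive on $I=\{e>0\}$ and negative off $I$. This is possible because the support is finite and $e$ is a nondecreasing function of $s$. Chebyshev's association inequality on $I$ gives
$$\mathbb E_\nu[1_Ies]\ge\frac{a_+\,\mathbb E_\nu[1_Is]}{\nu(I)}\ge a_+\,\mathbb E_\nu s_+ .$$
The same argument applies to $-e$ and $-s$ off $I$. Thus $\mathbb E_\nu[es]\ge\min\{a_+,a_-\}\,\mathbb E_\nu|s|$. Since $\mathbb E_\nu|e|=2\min\{a_+,a_-\}+|a_+-a_-|$, either a constant or $s/\mathbb E_\nu|s|$ satisfies (3).

Let $\Lambda$ be the sum of the absolute values of an Auerbach basis of $Z$. Then $|\zeta_k|\le\Lambda$ on $R$ for every $k$, and $\mathbb E_\nu\Lambda\le r+1$. Also, Lemma 6 gives $\zeta_k=\langle a,h\rangle$ on $R$ with $\|a\|\le\Gamma$. Splitting $g_k-z_k=(f_k-z_k)+(g_k-f_k)$ in (3), we get
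$$\tfrac13\,\mathbb E_\nu|g_k-z_k|\le\mathbb E_\nu\big[\Lambda\,|f_k-z_k|\big]+\Gamma\|\beta_{R,k}\|/\mu(R).$$
Multiply by $\mu(R)\pi_k/K$ and sum over $k$. To finish, use $\frac1K\sum_k\pi_k|f_k(x)-z_k|\le\sqrt{|\pi|}\,\rho$ at every $x\in R$, and Cauchy–Schwarz for the last term. ∎

### A.3 Progress of the rounds

Given an accuracy $\delta\le\frac12$ and a bound $J$ on the number of regions, we trim with $\eta=\delta^2/J$ and run $T=\lceil2(JG\Gamma/\delta)^2\rceil$ rounds.

**Lemma 9.** *However the regions are chosen, the selected round satisfies $\Gamma\,\mathbb E\sum_R\beta_R\le\delta$.*

*Proof.* Consider the ridge objective
$$\Psi(\phi)=\frac1K\sum_k\min_w\big\{\|g_k-\langle w,\phi\rangle\|_2^2+\|w\|^2\big\}.$$
Its minimizers give the fits $f_k$, and $0\le\Psi\le G^2$. The vector $e(x)$ of features appended in one round always has norm at most $1$.

Put $\beta_k=\mathbb E[e\,(g_k-f_k)]$. Keep the old coefficients and give the new features the coefficients $\beta_k/2$. The $k$-th objective changes by
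$$-\|\beta_k\|^2+\tfrac14\mathbb E\langle e,\beta_k\rangle^2+\tfrac14\|\beta_k\|^2\le-\tfrac12\|\beta_k\|^2 .$$
Hence $\Psi$ falls by at least $\frac1{2J}\sum_R\beta_R^2$. In a uniformly random round, $\mathbb E\sum_R\beta_R^2\le2JG^2/T$. Cauchy–Schwarz gives $\mathbb E\sum_R\beta_R\le JG\sqrt{2/T}$. ∎

**Estimation.** Throughout, $\|\phi(x)\|^2\le T$. So the empirical versions of $\Sigma$ and $Q_\pi$ from $L$ fresh samples have expected Frobenius error at most $T/\sqrt L$. If both errors are at most $\xi$, then the plug-in value of (2) has error $O(T^2\xi)$, simultaneously for all $x,x'$. Here we use that $\Sigma\mapsto(\Sigma+I)^{-1}$ is $1$-Lipschitz on positive semidefinite matrices.

Call a round *good* if all its trimmings succeed and all its estimates have the accuracy requested below. With $\mathrm{poly}(T)$ samples, each round is good with conditional probability at least $1-\delta$. Each map $h_R$ is computed from raw integer inputs, so bit lengths do not grow from round to round.

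### A.4 Independence of the bags

**Lemma 10.** *Let $k_1,\dots,k_L$ be i.i.d. uniform labels. The joint law of these labels and their bags is within total variation distance $2mL^2\chi$ of that of $L$ independent labels with independent bags.*

*Proof.* Condition on the labels, and write $\tau_i$ and $y_i$ for $\tau_{k_i}$ and $y_{k_i}$. In the true process, all bags read one stream of $n'$ examples. In the independent process, each reads its own. A bag is *open* until it has $m$ entries. At each step, each open bag receives either nothing or one input.

For a given set of open bags, put
$$\Delta=\sum_{i\ne l\ \text{open}}\big(P(y_i=y_l=1)+\tau_i\tau_l\big).$$
Under either process, the probability that bag $i$ alone receives $x$ equals $P(x,y_i=1)$ minus the probability that it receives $x$ while another open bag also receives an input. Therefore the outcomes with one recipient contribute at most $\Delta$ to the $\ell_1$ distance between the two step laws. The outcomes with several recipients contribute at most $\Delta$. The empty outcome contributes at most the sum of the others. So one step can be coupled with failure probability at most $2\Delta$.

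Let $T_i$ be the number of steps for which bag $i$ is open in the independent process. Then $\tau_i\,\mathbb ET_i$ is its expected final size, which is at most $m$. The coupling thus fails with probability at most
$$2m\sum_{i\ne l}\big(P(y_l=1\mid y_i=1)+\tau_l\big).$$
Averaging over the labels gives the claim. ∎

**Reduction to independent bags.** The expectation of $\frac1K\sum_kA_k(F_k)$ is that of $A_k(F_k)$ for one more random label. So if an algorithm uses $L-1$ bags, treating them as independent changes this expectation by at most $2mL^2\chi$. Moreover, Macro-AUC differs from $\frac1K\sum_kA_k(F_k)$ by at most $\frac1{2K}\sum_k\tau_k\le\chi/2$.

In each theorem, take $N$ to be at least twice the number of draws from $\mu$, at least the running time, and at least $CmL^2/\varepsilon$. It then suffices to prove Theorems 2–4 for the $A_k$, with independent bags, and with error $O(\varepsilon)$ in place of $\varepsilon$.

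## Appendix B. Macro-AUC Maximization

### B.1 Proof of Theorem 1

Apply Lemma 7 with $\gamma=\delta^2$. Put $J_0=(3G/\delta^2)^B$ and $J=\lceil J_0/\delta^2\rceil$.

**Step 1 of $\mathcal A^{\rm cell}$.** Use (2) with $\mathcal E=\{j\ge2\}$ to estimate $\|f(x)-f(x')\|_\pi^2$ within $\delta^2$, for all $x,x'$. Draw $J$ centers from $\mu$. Assign each input to the first center whose estimated squared distance from it is at most $17\delta^2$, if there is one. These clusters are the regions. The partition $\mathcal P$ consists of the trimmed regions of the selected round and their complement $R_*$.

**The remainder is small.** By Lemma 7 and Markov's inequality, outside a set of mass $2\delta^2$ we have $\operatorname{dist}(f(x),H)\le\delta$ and $\|f(x)\|_K\le G/\delta$. The ball of radius $G/\delta$ in $H$ has a $\delta$-net of size at most $J_0$. So the other inputs split into at most $J_0$ classes whose profiles have diameter at most $4\delta$.

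In a good round, every class that contains a center is assigned in full. Since $p(1-p)^J\le1/J$, the classes without a center have expected total mass at most $J_0/J\le\delta^2$. Trimming removes at most $\delta^2$ more. Hence $\mathbb E[1_{\rm good}\,\mu(R_*)]\le4\delta^2$.

**The error is small.** In a good round, the profiles in each region are within $5\delta$ of the profile $z$ of its center. On any cell, the $L^1$ distance of $g_k$ from its conditional mean is at most twice its distance from any constant. Lemmas 8 and 9 therefore bound the expected contribution of the trimmed regions by $30(r+1)\delta+6\delta$.

On $R_*$ we compare with the constant $0$. Its contribution is at most $2G\sqrt{\mu(R_*)}$, which has expectation at most $4G\delta$ over good rounds. The error never exceeds $2$, so bad rounds contribute at most $2\delta$. Since $G\ge1$, the total is at most $72rG\delta$.

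The time and sample sizes are polynomial in $d,b,J,G,1/\delta$, as required. ∎

### B.2 Proof of Theorems 4 and 2

**Theorem 4.** Apply Theorem 1 with $\delta=\varepsilon/(mrG)$, and put $\bar g_k=\mathbb E_\mu[g_k\mid\mathcal P]$. For a random bag and an independent $x'\sim\mu$, define
$$V(\Phi)=\mathbb E\big[1_{j\ge2}\ \psi\big(\Phi(x_{<j};x_j)-\Phi(x_{<j};x')\big)\big].$$
Given $k$, $j$ and $x_{<j}$, the last entry $x_j$ is a fresh positive. So the expected average of the $A_k$ under $\Phi$ is $V(\Phi)+\frac12\Pr(j<2)$.

Now draw the bag entries from $\bar g_k\mu$ instead of $g_k\mu$. This changes every $V(\Phi)$ by at most $\frac mK\sum_k\pi_k\|g_k-\bar g_k\|_1$, whose expectation is $O(\varepsilon)$. It does not change the joint law of the cells of the entries.

Under the modified law, consider the conditional density of $x_j$ with respect to $\mu$, given $j$ and $x_{<j}$. It depends on all inputs only through their cells. By (1), ranking by this density is optimal. Thus the best rule that sees only cells is within $O(\varepsilon)$ of the best rule, in expectation over $\mathcal P$.

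Let $p(\omega,a)$ be the probability that $j\ge2$, the entries $x_{<j}$ have cell sequence $\omega$, and $x_j$ lies in cell $a$. For a rule that sees only cells,
$$V(\Phi)=\sum_{\omega,a,a'}p(\omega,a)\,\mu(a')\,\psi\big(\Phi(\omega;a)-\Phi(\omega;a')\big).$$
From $O(m|\mathcal P|^m/\varepsilon^2)$ fresh bags and draws, compute frequencies $\hat p$ and $\hat\mu$ with expected $\ell_1$ error at most $\varepsilon$. Add one to each count in $\hat\mu$ to keep it positive. The algorithm outputs the rule
$$\hat\Phi(\omega;a)=\hat p(\omega,a)/\hat\mu(a).$$
By (1), applied separately to each $\omega$, this rule maximizes the plug-in value of $V$. It therefore loses at most twice the sum of the two $\ell_1$ errors. Appendix A.4 completes the proof. ∎

**Theorem 2.** Take $m=\lceil r/\varepsilon^2\rceil+1$. By the preceding proof, it suffices to exhibit one good rule, which may use $U$ and $\mu$.

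For $v\in\mathbb R^r$, put $\varphi_v(x)=\mathbb E_{x'\sim\mu}\,\psi(\langle v,Ux-Ux'\rangle)$. The mean of $\varphi_v$ over the positives of label $k$ is $A_k(\langle v,U\cdot\rangle)$. By (1), it equals $A_k^*$ at $v=v_k$. Let the rule output $\langle v,U\cdot\rangle$ for a $v$ that maximizes $\sum_{i<j}\varphi_v(x_i)$.

Each $\varphi_v$ is an average of indicators of halfspaces of $\mathbb R^r$, evaluated at $Ux$. Uniform convergence therefore bounds the expected loss in $A_k$, given $j$, by $C\min\{1,\sqrt{r/(j+1)}\}$. This bound also holds trivially for $j<2$.

Finally, $\mathbb E[1/(\mathrm{Bin}(n',\tau_k)+1)]\le1/(n'\tau_k)$. By Jensen's inequality, the expected loss of label $k$ is at most
$$C\min\{1,\sqrt{r/(n\tau_k)}\}+C\sqrt{r/m},$$
and the last term is $O(\varepsilon)$. ∎

### B.3 Proof of Theorem 3

Put $\delta=\varepsilon/(2rG)$ and $\gamma=\delta^3$, and take $B$ from Lemma 7. Put $\lambda=\gamma^2/B$ and $m=\lceil G^3B/\gamma^4\rceil+2$. The hypothesis gives $n'\tau_k\ge2m$. By Chernoff's bound, every bag is *full*, meaning $j=m$, with probability at least $1-\delta$. Let $\pi^0_k$ be this probability. We describe and analyze Step 1 of $\mathcal A^{\rm group}$ in one round.

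**Denoising.** For a full bag, put
$$\tilde f=\phi^\top W\,\frac1{m-2}\sum_{i=3}^m\phi(x_i).$$
Given $k$, its mean is $f_k$. For every $e\in L^2(\mu)$, the variance of $\langle\tilde f,e\rangle$ is at most
$$\frac{\mathbb E_\mu[g_k(\mathcal Se)^2]}{m-2}\le\frac{G\|e\|_2^2}{m-2}.$$
Let $\mathcal C=\frac1K\sum_k\pi_k^0\,f_k\otimes f_k$, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. Lemma 7 gives $\sum_i\sigma_i\le G^2$ and $\sum_{i>B}\sigma_i\le\gamma^2$. The bias–variance decomposition now gives
$$\begin{aligned}\mathbb E\big[1_{\rm full}\|\mathcal C(\mathcal C+\lambda)^{-1}\tilde f-f_k\|_2^2\big]&\le\sum_i\frac{\lambda^2\sigma_i}{(\sigma_i+\lambda)^2}+\frac G{m-2}\sum_i\frac{\sigma_i^2}{(\sigma_i+\lambda)^2}\\&\le\lambda B+\gamma^2+\frac{G^3}{(m-2)\lambda}\le3\gamma^2.\end{aligned}$$

On coefficient vectors, $\mathcal C$ acts as $Y\Sigma$, where $Y=WQ_{\pi^0}W\succeq0$. The identity
$$(Y\Sigma+\lambda)^{-1}=\lambda^{-1}\big(I-Y\Sigma^{1/2}(\Sigma^{1/2}Y\Sigma^{1/2}+\lambda)^{-1}\Sigma^{1/2}\big)$$
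shows that this inverse has norm $\mathrm{poly}(T,1/\lambda)$. So $\mathrm{poly}(T,1/\lambda)$ samples, which we allow in each round, give a plug-in version $\hat f$ of $\mathcal C(\mathcal C+\lambda)^{-1}\tilde f$ that is within $\gamma$ of it for every bag and input. Its coefficients are polynomially bounded, and
$$\mathbb E\big[1_{\rm full}\|\hat f-f_k\|_2^2\big]\le8\delta^6 .\tag{4}$$

**Grouping the labels.** Each $g_k$ is a combination of at most $q$ halfspace indicators of $Ux$, with coefficients in $[0,G]$. By the covering bound, the $g_k$ have a $\delta^2$-net in $L^2(\mu)$ of size at most $M=(2qG/\delta)^{Cqr}$. So do the $f_k$, since $\mathcal S$ is a contraction.

Draw $I=\lceil M/\delta^2\rceil$ bags, and call the functions $\hat f$ of the full ones *prototypes* $p_i$. Use the estimate of $\Sigma$ to compute $L^2(\mu)$ distances within $\delta^2$. Assign a full bag to the first prototype at estimated distance at most $5\delta^2$ from its $\hat f$, if there is one.

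By (4), full bags with $\|\hat f-f_k\|_2>\delta^2$ have probability at most $8\delta^2$. The other full bags fall into $M$ classes whose functions $\hat f$ have diameter at most $4\delta^2$. As in B.1, the expected probability of remaining unassigned is at most $\delta+9\delta^2$.

Let $\pi^i_k$ be the probability that the bag of $k$ is assigned to $p_i$. Then $\sum_i\pi^i_k\le1$. Put $V_i(x)=\|f(x)-p_i(x)\mathbf 1\|_{\pi^i}^2$. An assigned bag has $\|\hat f-p_i\|_2\le6\delta^2$, so (4) gives
$$\sum_i\mathbb E_\mu V_i\le80\delta^4,\qquad\sum_i|\pi^i|\,\|p_i\|_2^2\le2G^2+160\delta^4\le12G^2 .\tag{5}$$

**Choosing the regions.** The assignment ignores $x_1$ and $x_2$. Hence $V_i(x)$ can be expanded in terms of (2), the first moment of $\phi(x_1)$ on bags assigned to $p_i$, and $|\pi^i|$. With fresh bags, estimate $V_i(x)-\delta^2|\pi^i|$ within $\frac12(\delta/I)^2$, for all $i$ and $x$.

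Say that group $i$ *keeps* $x$ if this estimate is at most $\frac12(\delta/I)^2$ and $|p_i(x)|\le G/\delta$. An input that is not kept has $V_i(x)>\delta^2|\pi^i|$ or $|p_i(x)|>G/\delta$. By (5) and Markov's inequality,
$$\sum_i|\pi^i|\,\mu(\text{not kept by }i)\le92\delta^2 .$$
Split the inputs kept by group $i$ according to $t=\delta\lfloor p_i(x)/\delta\rfloor$. These sets are the regions, and there are at most $J=I\lceil2G/\delta^2+2\rceil$ of them. On the region indexed by $(i,t)$,
$$\|f(x)-t\mathbf 1\|_{\pi^i}\le2\delta\sqrt{|\pi^i|}+\delta/I .$$

**The output.** In the selected round, score each assigned label by its prototype clipped to $[0,G]$, and every other label by $0$.

Apply Lemma 8 to each trimmed region, with weights $\pi^i$ and center $t\mathbf 1$. The regions of one group are disjoint, so the first terms sum to at most $9(r+1)\delta$. By Lemma 9, the second terms sum to at most $3\delta$ in expectation. Replacing $t$ by $p_i(x)$ costs at most $\delta$, and clipping does not increase the error.

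Bad rounds, unassigned bags, inputs that are not kept and trimmed inputs have total probability $O(\delta)$. On them the error is at most $G$. Therefore
$$\mathbb E\,\frac1K\sum_k\|F_k-g_k\|_1=O(rG\delta)=O(\varepsilon).$$
Inequality (1) and Appendix A.4 finish the proof. All time and sample bounds are polynomial in $d,b,M,B,G,1/\delta$. ∎

### B.4 Proof of Proposition 5

Let $s=r$ in (a) and $s=d$ in (b). Let $\mu$ be uniform on the signed coordinate vectors $\{\pm e_1,\dots,\pm e_s\}$. Let the labels be independent given $x$, with
$$P(y_k=1\mid x)=\tau_k\big(1+a_k\langle\theta_k,x\rangle\big),\qquad a_k=\tfrac18\min\Big\{1,\sqrt{\tfrac s{n\tau_k}}\Big\},\qquad\theta_k\in\{\pm1\}^s .$$
The stated conditions on the links, lifts and overlap hold.

In (a), draw the $\theta_k$ independently and uniformly, and let $U$ project onto the first $r$ coordinates. In (b), draw one uniform $\theta$ and use it for all labels, so the rank is $1$. In both cases, all the information about $\theta_k$ available to $F_k$ lies in the inputs and the $k$-th label column.

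Flipping one coordinate of $\theta_k$ changes the law of these data by relative entropy at most $8a_k^2n\tau_k/s\le\frac18$. By Pinsker's inequality, the total variation distance is at most $\frac14$. Call coordinate $i$ *wrong* if $F_k(\theta_{ki}e_i)\le F_k(-\theta_{ki}e_i)$. Each coordinate is then wrong with probability at least $\frac14$. So the number $w$ of wrong coordinates satisfies $\mathbb Ew^2\ge s^2/16$.

If $i$ and $l$ are both wrong, then $F_k(\theta_{ki}e_i)\le F_k(-\theta_{kl}e_l)$ or $F_k(\theta_{kl}e_l)\le F_k(-\theta_{ki}e_i)$, as one sees by adding the two defining inequalities. Thus at least $w^2/2$ pairs of a high-lift and a low-lift input are tied or inverted. Each contributes at least $a_k/(4s^2)$ to (1).

The expected loss in $A_k$ is therefore at least $a_k/128$, and the loss in $\mathrm{AUC}_k$ is no smaller. Average over $k$, and fix values of the $\theta_k$ for which the regret is at least its mean. ∎
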